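# What a short panel identifies about group-specific quantile slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In panel quantile regression with latent groups, slopes vary both across groups and across quantile levels. We determine which continuous functionals of the slope curve have an identified population average when the number of periods $T$ is fixed. The model is linear at all quantile levels, with outcomes conditionally independent over time, quantile-specific fixed effects, and a finite but unspecified number of groups. For one covariate with distinct values over time, the identified functionals are exactly the linear combinations of the products $\prod_j\int_0^1\beta(\tau)^{\lambda_j}d\tau$ with $\lambda_1\ge\lambda_2\ge\cdots$ and $\lambda_j\le T-j$. They form a space whose dimension is the $T$th Catalan number. We also give the exact answer for several covariates with a joint density. In neither case is the average slope at a given quantile level identified, whatever the value of $T$. With one covariate and a known number of groups, the identified averages generically determine the group shares and $T-1$ moments of every slope curve, for up to order $4^T/T^{5/2}$ groups. These parameters are then estimable at rate $\sqrt N$ if each unit's covariate values are bounded apart.

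*JEL classification:* C14, C21, C23

*Keywords:* Fixed effects; Identification; Latent groups; Quantile regression; Short panels

## 1. Introduction

Panel data models with latent groups let covariate effects differ across units while keeping the number of slope parameters small. Zhang et al. (2019) brought this idea to quantile regression. In their multiple-quantile model, every unit has its own intercept at each quantile level, and every group has its own slope at each level. The slope therefore varies for two reasons: units belong to different groups, and the same unit responds differently in different parts of its distribution. Their clustering method recovers both kinds of variation as $T\to\infty$. They observe that subtracting unit means does not remove quantile-specific intercepts, and they leave the case of fixed $T$ open.

In this paper, we ask how much of this two-way heterogeneity a short panel can see. Each unit carries a slope curve $\beta_{g_i}(\cdot)$. For which functionals $\Psi$ does the distribution of the data determine the average $E\Psi(\beta_{g_i})$? Examples are the slope at the median, the difference between the slopes at two quantile levels, and the variance of the slope across levels.

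We answer this question for all functionals that are continuous in the supremum norm. The setting is a static model that is linear at all quantile levels, with outcomes conditionally independent over time and an unspecified finite number of groups. The covariate is either scalar with distinct values over time, or a vector with a joint density. The identified functionals turn out to be an explicit finite-dimensional space of polynomials in the moments of the slope curve, and each has a conditionally unbiased estimator. With one covariate, three periods are enough to separate variation between groups from variation across quantile levels. No finite number of periods identifies whether slopes are on average larger in the upper tail or in the lower tail. For one covariate and a known number of groups $G$, we also determine, to within two periods, the panel length at which these averages generically recover the group parameters. It grows like $\log_4G$.

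Three classes of work are related to ours. The first treats long panels. It includes Zhang et al. (2019), Leng et al. (2023) and Yu et al. (2022) for latent groups, and Galvao et al. (2020) and Arellano et al. (2026) for common slopes. The second studies quantile effects in short panels. Rosen (2012) and Khan and Tamer (2026b) analyze identified sets for a common slope at one quantile level. Khan and Tamer (2026a) estimate a slope that does not vary with the level. Chernozhukov et al. (2013, 2015) obtain bounds, or effects for units whose covariates do not change, and Graham et al. (2018) model quantiles given the covariate path.

The third class, which is closest to our estimators, concerns moments of random coefficients. That $k+1$ values of a scalar regressor identify moments of order $k$ is known; see Beran and Hall (1992), Hermann and Holzmann (2023, Proposition 2) and Botosaru and Powell (2026). Arellano and Bonhomme (2012) treat panel coefficients that are constant over time, and Bonhomme (2012) develops the general method of differencing out fixed effects. Our single-factor estimators apply the known moment argument within a unit. To our knowledge, the list of estimable products of moments is new, as is the proof that nothing else is identified.

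The proofs borrow several devices. These are the polynomial structure of estimable functionals (Halmos, 1946), switching components from discrete tomography (Hajdu and Tijdeman, 2001), and the differencing argument behind the Darmois–Skitovich theorem (Kagan et al., 1973). The results on groups use the moment method for mixtures (Lindsay, 1989) and tangent-space arguments from the study of secant varieties (Chiantini and Ottaviani, 2012; Laface et al., 2022).

Section 2 describes the model and the estimators. Section 3 states the identification results and the limiting distribution. Section 4 covers computational issues, and Section 5 concludes. All proofs are in Appendix A.

## 2. Proposed method

### 2.1. Model

We observe responses $y_{it}$ and covariates $x_{it}\in\mathbb R^p$ for $i=1,\dots,N$ and $t=1,\dots,T$, where $T\ge2$ is fixed. Write $\mathbf x_i=(x_{i1},\dots,x_{iT})$. The model is

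$$y_{it}=\alpha_i(U_{it})+x_{it}^\top\beta_{g_i}(U_{it}),\tag{1}$$

where $\alpha_i(\cdot)$ is the fixed effect and $g_i\in\{1,\dots,G\}$ is the unobserved group.

**Assumption 1.**

(a) Units are independent and identically distributed. The $U_{it}$ are uniform on $(0,1)$, independent over $t$, and independent of $(\mathbf x_i,\alpha_i,g_i)$.

(b) The covariates lie in a compact set $\mathcal X$. The curves $\alpha_i$ and $\beta_g$ are infinitely differentiable on $[0,1]$, and $|\alpha_i|$ is bounded by a constant. Moreover, $\partial_\tau\{\alpha_i(\tau)+x^\top\beta_{g_i}(\tau)\}>0$ for all $\tau\in[0,1]$ and $x\in\mathcal X$.

(c) The number $G$ is finite. The joint distribution of $(\mathbf x_i,\alpha_i,g_i)$ is otherwise unrestricted.

**Assumption 2.** Either (a) $p=1$ and $x_{i1},\dots,x_{iT}$ are almost surely distinct, or (b) $\mathbf x_i$ has a Lebesgue density on $\mathbb R^{pT}$.

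Under Assumption 1, the $\tau$th conditional quantile of $y_{it}$ is $\alpha_i(\tau)+x_{it}^\top\beta_{g_i}(\tau)$. This is Model (13) of Zhang et al. (2019), imposed at all levels and with conditional independence over time. Assumption 2(a) covers a continuous covariate as well as a time trend.

We hold the distribution of $\mathbf x_i$ fixed. A *population* is a choice of $G$, of the curves, and of the distribution of $(\alpha_i,g_i)$ given $\mathbf x_i$, subject to Assumption 1. A real functional $\Psi$ on smooth slope curves is *identified* if $E\Psi(\beta_{g_i})$ is the same in any two populations that give the same distribution of the data.

### 2.2. Removing the fixed effects

For a multi-index $\kappa\in\{0,1,\dots\}^p$, let $\mu_\kappa(\beta)=\int_0^1\beta(\tau)^\kappa d\tau$. For a list $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_r)$ of nonzero multi-indices with $|\kappa_1|\ge\cdots\ge|\kappa_r|$, let $\mu_{\boldsymbol\kappa}=\prod_j\mu_{\kappa_j}$. The empty list gives the constant 1. We call the list *admissible* if

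$$\binom{|\kappa_j|+p}{p}\le T-j+1,\qquad j=1,\dots,r.\tag{2}$$

For $p=1$ this reads $\kappa_j\le T-j$, so the list is a partition that fits under the staircase $(T-1,T-2,\dots,1)$.

The conditional mean of $y_{it}^k$ is a polynomial of degree at most $k$ in $x_{it}$, and its coefficients of degree $k$ do not involve $\alpha_i$. For a set $A$ of periods and $|\kappa|=k$, consider the least squares fit of a polynomial of degree $k$ at the points $\{x_{it}:t\in A\}$. Let $\omega_t^\kappa(A)$ be the weights that give its coefficient of $x^\kappa$, divided by $k!/\kappa!$. Starting from $W_\emptyset(A)=1$, define

$$W_{(\kappa_1,\dots,\kappa_r)}(A)=\sum_{t\in A}\omega_t^{\kappa_1}(A)\,y_{it}^{|\kappa_1|}\,W_{(\kappa_2,\dots,\kappa_r)}(A\setminus\{t\}).\tag{3}$$

Let $W_{i,\boldsymbol\kappa}=W_{\boldsymbol\kappa}(\{1,\dots,T\})$. Each factor removes only one period from the set available to the next factor, which explains the form of (2).

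**Proposition 1.** *Under Assumptions 1 and 2, for every admissible list, $W_{i,\boldsymbol\kappa}$ is almost surely well defined and*
$$E(W_{i,\boldsymbol\kappa}\mid\mathbf x_i,\alpha_i,g_i)=\mu_{\boldsymbol\kappa}(\beta_{g_i}).$$

For $p=1$, the largest admissible product also has a closed-form estimator:

$$E\Big(\prod_{s<t}\frac{y_{it}-y_{is}}{x_{it}-x_{is}}\ \Big|\ \mathbf x_i,\alpha_i,g_i\Big)=\prod_{k=1}^{T-1}\mu_k(\beta_{g_i}).$$

Indeed, the numerator is a Vandermonde determinant with conditionally independent columns. König et al. (2002) use a related property of this determinant for random walks.

### 2.3. Estimating the group parameters

Suppose that $p=1$ and $G$ is known. Let $\pi_g=P(g_i=g)>0$ and $\mathbf m_g=(\mu_1(\beta_g),\dots,\mu_{T-1}(\beta_g))$, and put $\theta=(\pi_g,\mathbf m_g)_{g\le G}$. Stack the $W_{i,\boldsymbol\kappa}$ for all admissible lists into a vector $W_i$. Let $\Phi(\theta)$ be the corresponding vector with entries $\sum_g\pi_g\prod_jm_{g,\kappa_j}$. We estimate $\theta$ by

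$$\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\Big\|N^{-1}\sum_{i=1}^NW_i-\Phi(\theta)\Big\|,\tag{4}$$

where $\Theta\subset(0,\infty)^G\times\mathbb R^{(T-1)G}$ is compact and invariant under relabeling. No unit is assigned to a group.

## 3. Theoretical properties

### 3.1. Identified averages

Our main result is that Proposition 1 exhausts what is identified.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\Psi$ is continuous in the supremum norm. Then $\Psi$ is identified if and only if it is a linear combination of the functionals $\mu_{\boldsymbol\kappa}$ with $\boldsymbol\kappa$ admissible.*

**Corollary 1.** *Under Assumptions 1 and 2, the following hold.*

*(i) If $p=1$, the identified continuous functionals form a vector space of dimension $C_T=\frac1{T+1}\binom{2T}{T}$.*

*(ii) Let $\Psi(\beta)$ be a component of $\beta(\tau_1)$, or of $\beta(\tau_2)-\beta(\tau_1)$ with $\tau_1\ne\tau_2$. For every $T$, there are two populations with the same distribution of the data in which $E\Psi(\beta_{g_i})$ has opposite signs.*

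Table 1 lists the first cases. With $p=1$, both the between-group variance of the mean slope, $\operatorname{var}\{\mu_1(\beta_{g_i})\}$, and the average variance across quantile levels, $E(\mu_2-\mu_1^2)$, are identified if and only if $T\ge3$. The average of $(\mu_2-\mu_1^2)^2$ requires exactly five periods.

**Table 1.** Identified functionals for $p=1$.

| $T$ | Functionals first identified at this $T$ | Dimension |
|---|---|---|
| 2 | $\mu_1$ (together with the constant) | 2 |
| 3 | $\mu_2,\ \mu_1^2,\ \mu_2\mu_1$ | 5 |
| 4 | $\mu_3,\ \mu_3\mu_1,\ \mu_2^2,\ \mu_3\mu_2,\ \mu_1^3,\ \mu_2\mu_1^2,\ \mu_3\mu_1^2,\ \mu_2^2\mu_1,\ \mu_3\mu_2\mu_1$ | 14 |

Every identified continuous functional depends on $\beta$ only through the distribution of $\beta(U)$ with $U$ uniform. It therefore carries no information on which quantile level has which slope. This holds although quantile curves may not cross and all conditional densities are smooth and positive on their supports.

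**Remark 1.** Suppose that $p=1$ and $\min_{s\ne t}|x_{is}-x_{it}|\ge d$ almost surely for some $d>0$. Then Theorem 1 remains true if $g_i$ is required to be independent of $\mathbf x_i$; see the end of Appendix A.3.

**Remark 2.** The covariate values must be distinct. If $x_{i1}=x_{i2}\ne x_{i3}=x_{i4}$ and $p=1$, the conditional mean of $|y_{i3}-y_{i4}|-|y_{i1}-y_{i2}|$ equals $2(x_{i3}-x_{i1})\int_0^1(2\tau-1)\beta_{g_i}(\tau)d\tau$. This functional does depend on the order of the quantile levels.

### 3.2. A known number of groups

Call $\theta$ *recoverable* if two conditions hold. First, the Jacobian of $\Phi$ has full column rank at $\theta$. Second, every solution of $\Phi(\tilde\theta)=\Phi(\theta)$ in $(0,\infty)^G\times\mathbb R^{(T-1)G}$ is a relabeling of $\theta$. Models with fewer groups are among the competitors, since a group can be split in two. Below, "almost every" refers to Lebesgue measure on the shares and moment vectors. The moment vectors of nonconstant smooth curves form a nonempty open set, as shown in Appendix A.4.

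**Theorem 2.** *Suppose that Assumptions 1 and 2(a) hold.*

*(i) If $T\ge2G$, every $\theta$ whose mean slopes $m_{11},\dots,m_{G1}$ are distinct is recoverable.*

*(ii) If $T\ge3$ and $(G-1)(T-2)<C_{T-2}$, almost every $\theta$ is recoverable. If $GT>C_T$, almost every $\theta$ lies on a nonconstant curve along which $\Phi$ is constant.*

*(iii) Suppose that the true value $\theta^0$ is recoverable and interior to $\Theta$, and that $\min_{s\ne t}|x_{is}-x_{it}|\ge d>0$ almost surely. Then, after relabeling, as $N\to\infty$ with $T$ fixed,*
$$\sqrt N(\hat\theta-\theta^0)\xrightarrow{d}N\big(0,(J^\top J)^{-1}J^\top\Sigma J(J^\top J)^{-1}\big),$$
*where $J$ is the Jacobian of $\Phi$ at $\theta^0$ and $\Sigma=\operatorname{var}(W_i)$.*

If $GT\le C_T$, the sufficient condition in (ii) holds with $T+2$ periods. The shortest panel whose identified averages generically determine $\theta$ is thus known to within two periods. Since $C_T\asymp4^T/T^{3/2}$, its length is $(1+o(1))\log_4G$. For example, seven periods suffice for 9 generic groups and ten periods for 179. Part (i), which needs no genericity beyond distinct means, would give 3 and 5.

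## 4. Some computational issues

For each list, recursion (3) visits at most $2^T$ sets of periods. The weights are large when two covariate values of a unit are close. In that case one can keep only the units whose values are at least $d$ apart. The retained units satisfy Assumption 1 with the same curves, so only the shares change. Theorem 2(iii) applies if the resulting parameter is recoverable and interior.

Statistics of high degree can have large variances, so part (ii) of Theorem 2 should be read as a statement about identification. In the setting of part (i), the proof uses only the functionals $\mu_1^j$ with $j\le2G-1$ and $\mu_k\mu_1^j$ with $j\le G-1$.

Passing from $\mathbf m_g$ to a curve requires a further restriction. For instance, suppose that $\beta_g(\tau)=b_g+c_gQ(\tau)$ with a known nonconstant $Q$ and $c_g>0$, and that $T\ge3$. Then $b_g$ and $c_g$ are smooth functions of $(m_{g1},m_{g2})$, and the delta method gives $\sqrt N$-inference on $\beta_g(\tau)$ under the conditions of Theorem 2(iii).

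## 5. Discussion

Demeaning has an exact substitute in the grouped quantile model, namely (3), and Theorem 1 shows that it reaches every identified continuous average. The theorem leaves the number of groups unspecified. Its counterexamples have finitely many groups, but possibly many. When $G$ is known and small, the full distribution of the data may carry more information than these averages. We do not characterize that information, and the negative statement in Theorem 2(ii) concerns the averages only. Repeated covariate values, serial dependence and lagged outcomes are also outside our results. We have not studied the finite-sample behavior of (4).

## Appendix A. Technical proofs

### A.1. Proposition 1 and sufficiency in Theorem 1

The $j$th step of (3) uses $T-j+1$ periods. By (2) and Assumption 2, their covariate values almost surely determine a polynomial of degree $|\kappa_j|$. In case (a) this is Lagrange interpolation. In case (b), the relevant determinant is a nonzero polynomial in $\mathbf x_i$.

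Condition on $(\mathbf x_i,\alpha_i,g_i)$. The mean of $y_{it}^k$ is $\int_0^1(\alpha_i+x_{it}^\top\beta_{g_i})^kd\tau$, in which $x_{it}^\kappa$ has coefficient $(k!/\kappa!)\mu_\kappa(\beta_{g_i})$ when $|\kappa|=k$. In (3), $y_{it}$ is independent of the last factor. By induction, that factor has mean $\prod_{j\ge2}\mu_{\kappa_j}(\beta_{g_i})$ for every $t$. This proves Proposition 1.

Since the outcomes are bounded, $E(W_{i,\boldsymbol\kappa}\mid\mathbf x_i)$ exists and is determined by the distribution of the data. It equals the bounded function $E\{\mu_{\boldsymbol\kappa}(\beta_{g_i})\mid\mathbf x_i\}$, so $\mu_{\boldsymbol\kappa}$ is identified. ∎

### A.2. Reduction to finitely many lines

In this section and the next, $\Psi$ is continuous and identified. A *type* is a pair $(\alpha,\beta)$ satisfying Assumption 1(b), and $P^{\alpha,\beta}_{\mathbf x}$ is the distribution of the outcome vector for that type given $\mathbf x$. A *signed kernel* is a difference of two nonnegative kernels whose masses are bounded in $\mathbf x$.

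**Lemma 1.** *Fix curves $\beta^1,\dots,\beta^M$. Let $\nu_m(\cdot\mid\mathbf x)$ be signed kernels with total mass $c_m(\mathbf x)$, carried by uniformly bounded $\alpha$ for which $(\alpha,\beta^m)$ is a type. If*
$$\sum_m\int P^{\alpha,\beta^m}_{\mathbf x}\nu_m(d\alpha\mid\mathbf x)=0\quad\text{for all }\mathbf x,$$
*then $\sum_mc_m(\mathbf x)\Psi(\beta^m)=0$ almost surely.*

*Proof.* Taking total masses shows that the positive and negative parts of the family $(\nu_m)$ have the same mass, which is at most some constant $C$. For a measurable set $B$, multiply both parts by $1_B(\mathbf x)/C$. Complete both to probability kernels by adding the same fixed type. This gives two populations with the same distribution of the data. Hence $E\{1_B(\mathbf x_i)\sum_mc_m(\mathbf x_i)\Psi(\beta^m)\}=0$ for every $B$. ∎

A *line* $\ell=(a,b)$ is the function $\ell(x)=a+x^\top b$. Write $\ell\prec\tilde\ell$ if $\tilde\ell-\ell\ge1$ on $\mathcal X$, and call $\ell_1\prec\cdots\prec\ell_n$ a *chain*. For any $T$ lines, define the probability measure

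$$S_{\mathbf x}(\ell_1,\dots,\ell_T)=\frac1{T!}\sum_\sigma\delta_{(\ell_{\sigma(1)}(x_1),\dots,\ell_{\sigma(T)}(x_T))},$$

where $\sigma$ ranges over permutations. We also write $S_{\mathbf x}(\mathbf a,\mathbf b)$ in terms of the tuples of intercepts and slopes.

**Lemma 2.** *There is a continuous function $\psi$ on $(\mathbb R^p)^T$ with the following properties.*

*(i) Fix slope tuples $\mathbf b^1,\dots,\mathbf b^M$. Let $\nu_m(\cdot\mid\mathbf x)$ be signed kernels with total mass $c_m(\mathbf x)$, carried by a bounded set of intercept tuples $\mathbf a$ for which $(\mathbf a,\mathbf b^m)$ is a chain. If $\sum_m\int S_{\mathbf x}(\mathbf a,\mathbf b^m)\nu_m(d\mathbf a\mid\mathbf x)=0$ for all $\mathbf x$, then $\sum_mc_m(\mathbf x)\psi(\mathbf b^m)=0$ almost surely.*

*(ii) For every smooth $\beta$, $\Psi(\beta)=E\psi(\beta(U_{(1)}),\dots,\beta(U_{(T)}))$, where the $U_{(j)}$ are uniform order statistics.*

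*Proof.* Let $\mathcal V$ be the linear span of the maps $\mathbf x\mapsto P_{\mathbf x}^{\alpha,\beta}$. By Lemma 1, $\mathcal L(P^{\alpha,\beta})=\Psi(\beta)$ extends to a well-defined linear functional on $\mathcal V$.

We first embed a chain $\ell_1\prec\cdots\prec\ell_n$, with slopes $\mathbf b$, in a family of types. Let $\chi_j$ be smooth and nondecreasing, equal to 0 for $s\le j+1/4$ and to 1 for $s\ge j+3/4$. For $s\in I=[1/2,n+1/2]$, define the line

$$\xi_s=\ell_1+(s-1)+\sum_{j<n}\chi_j(s)(\ell_{j+1}-\ell_j-1),$$

where constants are added to the intercept. Then $\partial_s\xi_s(x)\ge1$ on $\mathcal X$, and $\xi_s=\ell_j+(s-j)$ for $|s-j|\le1/4$.

Fix a smooth probability density $\varphi$ supported in $[-1/4,1/4]$. For positive weights $w=(w_0,\dots,w_n)$ summing to one, let $R_w$ be the distribution function on $I$ with density $w_0/n+\sum_{j\ge1}w_j\varphi(s-j)$. Then $\tau\mapsto\xi_{R_w^{-1}(\tau)}$ is a type. Its slope curve $\beta_{\mathbf b,w}$ is linear in $\mathbf b$ and does not depend on the intercepts. Its outcome distribution is

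$$P_w=\bigotimes_{t=1}^T\Big(w_0\gamma_t+\sum_{j=1}^nw_j\,\varphi*\delta_{\ell_j(x_t)}\Big),$$

where $\gamma_t$ is the distribution of $\xi_s(x_t)$ for $s$ uniform on $I$.

This is a homogeneous polynomial of degree $T$ in $w$. Such a polynomial is determined by its values on the open simplex. Each coefficient is therefore a linear combination of finitely many values $P_w$, with nodes and weights that do not depend on the lines. For $j_1,\dots,j_T\ge1$, the coefficient of $w_{j_1}\cdots w_{j_T}$ is a multinomial coefficient times $\bar S(\ell_{j_1},\dots,\ell_{j_T})$, where $\bar S=\varphi^{\otimes T}*S$.

Apply this to the chain formed by the distinct lines of a given tuple. We obtain

$$\bar S(\ell_{j_1},\dots,\ell_{j_T})=\sum_hu_hP_{w^h},\qquad\mathcal L\{\bar S(\ell_{j_1},\dots,\ell_{j_T})\}=\sum_hu_h\Psi(\beta_{\mathbf b,w^h}),\tag{A.1}$$

where the finitely many pairs $(u_h,w^h)$ depend only on the pattern of multiplicities. For each pattern, the second expression is a continuous function of the slopes alone. Let $\psi$ be this function for $T$ distinct lines in increasing order. It is defined everywhere, because any slopes form a chain once the intercepts are far enough apart.

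For (i), convolve the assumed relation with $\varphi^{\otimes T}$, substitute (A.1), and apply Lemma 1.

For (ii), take a chain with $b_j=\beta(j/n)$ and put $w_j=(1-w_0)/n$. Then $R_w(j+1/2)=j/n$, so $\|\beta_{\mathbf b,w}-\beta\|_\infty=O(1/n)$ uniformly in $w_0$. As $w_0\downarrow0$,

$$\Psi(\beta_{\mathbf b,w})=\mathcal L(P_w)\to n^{-T}\sum_{j_1,\dots,j_T=1}^n\mathcal L\{\bar S(\ell_{j_1},\dots,\ell_{j_T})\}.$$

By (A.1), the summands are bounded uniformly in $n$. Tuples with a repeated index form a fraction $O(1/n)$ of the total. The remaining tuples give a Riemann sum for the expectation in (ii). Let $n\to\infty$ and use the continuity of $\Psi$. ∎

### A.3. Necessity in Theorem 1

We show that $\psi$ is a symmetric polynomial whose monomials satisfy (2), once their degrees in the blocks $b_1,\dots,b_T$ are sorted. Lemma 2(ii) then gives $\Psi(\beta)=E\psi(\beta(U_1),\dots,\beta(U_T))$ with independent $U_j$, which is a linear combination of admissible $\mu_{\boldsymbol\kappa}$.

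**Step 1: $\psi$ is a polynomial under the staircase.** Let $J\subseteq\{1,\dots,T\}$ have $r$ elements, and let $K=\{1,\dots,T-r+1\}$. Fix slopes $b_j$ and vectors $h_{jt}\in\mathbb R^p$ for $(j,t)\in J\times K$. For $E\subseteq J\times K$, define

$$\ell_j^E(x)=jA+x^\top b_j+\sum_{t:(j,t)\in E}h_{jt}^\top(x-x_t).$$

For large $A$, these lines form a chain for every $E$ and $\mathbf x$.

Since $|J|+|K|>T$, every permutation $\sigma$ has some $t\in K$ with $\sigma(t)\in J$. In the term of $S_{\mathbf x}$ indexed by $\sigma$, line $\sigma(t)$ is evaluated only at $x_t$. That term is therefore unchanged when $(\sigma(t),t)$ is added to or removed from $E$. Consequently $\sum_E(-1)^{|E|}S_{\mathbf x}(\ell^E_1,\dots,\ell^E_T)=0$.

By Lemma 2(i), $\psi$ is annihilated by any $T-r+1$ differences in each of the blocks $b_j$, $j\in J$, applied together. Letting the increments tend to zero gives the same statement for derivatives, in the sense of distributions. The case $r=1$ shows that $\psi$ is a polynomial of degree at most $T-1$ in each block. The general case shows that no monomial has $r$ blocks of degree at least $T-r+1$. For $p=1$, this is condition (2).

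**Step 2: $\psi$ is symmetric.** Choose $d>0$ so that $\mathcal D=\{\mathbf x:\min_{s\ne t}\|x_s-x_t\|_\infty\ge d\}$ has positive probability. We use kernels that vanish outside $\mathcal D$.

Fix two adjacent positions and slopes $b,\tilde b$. Choose lines $\ell,\tilde\ell$ with these slopes such that $\tilde\ell\prec\ell$, and choose $M>0$ such that $\ell\prec\tilde\ell+M$. Let $\mathcal F$ be the set of triples $(s,t,c)$, where $s\ne t$ are periods and $c$ is $\pm M/d$ times a coordinate vector of $\mathbb R^p$. The *move* $(s,t,c)$ adds

$$c^\top(x-x_s)\ \text{ to }\ell,\qquad c^\top(x-x_s)+\max\{c^\top(x_s-x_t),M\}\ \text{ to }\tilde\ell.$$

It adds $c$ to both slopes and raises $\tilde\ell-\ell$ by at least $M$. For every $\mathbf x\in\mathcal D$ and $s\ne t$, some $c$ satisfies $c^\top(x_s-x_t)\ge M$. That move leaves both $\ell(x_s)$ and $\tilde\ell(x_t)$ unchanged.

For $E\subseteq\mathcal F$, let $(\ell^E,\tilde\ell^E)$ be the result of all moves in $E$, and let $c_E$ be the sum of their vectors $c$. Then $\ell^E\prec\tilde\ell^E$ for every nonempty $E$, while the order is reversed for $E=\emptyset$. Give the other $T-2$ lines arbitrary slopes. Place them far enough below or above the pair that every configuration is a chain, with the pair in the chosen positions.

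Each permutation evaluates $\ell^E$ and $\tilde\ell^E$ at two different periods, so one of the moves leaves its term unchanged. Hence the alternating sum of $S_{\mathbf x}$ over $E$ is zero. The measure $S_{\mathbf x}$ is symmetric in its arguments. Suppressing the other slopes, Lemma 2(i) therefore gives

$$\psi(\tilde b,b)+\sum_{E\ne\emptyset}(-1)^{|E|}\psi(b+c_E,\tilde b+c_E)=0.$$

On the other hand, $c\mapsto\psi(b+c,\tilde b+c)$ is a polynomial of degree at most $2(T-1)<|\mathcal F|$. Its $|\mathcal F|$-fold difference vanishes, that is,

$$\psi(b,\tilde b)+\sum_{E\ne\emptyset}(-1)^{|E|}\psi(b+c_E,\tilde b+c_E)=0.$$

Thus $\psi(b,\tilde b)=\psi(\tilde b,b)$. Adjacent transpositions generate all permutations, so $\psi$ is symmetric. This completes the proof for $p=1$.

**Step 3: the degree bound for $p\ge2$.** Fix $r$ and put $n=T-r+1$. Let $k$ be the smallest integer with $D:=\binom{k+p}{p}>n$. Suppose that some monomial of $\psi$ has at least $r$ blocks of degree at least $k$. Among such monomials choose one of largest total degree, with block degrees $k_1,\dots,k_T$. Let $J=\{j:k_j\ge k\}$.

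Write $\Delta=(\Delta_1,\dots,\Delta_p)$ for the unit forward differences in a slope vector. For homogeneous polynomials $F_j$ of degree $k_j$, define

$$\Lambda(F_1,\dots,F_T)=\Big\{\prod_jF_j(\Delta_{b_j})\Big\}\psi(0).$$

By maximality, only monomials with exactly these block degrees contribute, and on them the differences act as derivatives. So $\Lambda$ is a nonzero multilinear form. By Step 2, it is symmetric in arguments of equal degree. We derive a contradiction by showing that $\Lambda=0$.

For $z\in\mathbb R^p$, define operators on smooth functions of a line by $I_l(z)f(a,b)=\int_0^{z_l}f(a+v,b)\,dv$, and let $I(z)=(I_1(z),\dots,I_p(z))$. These operators commute with each other, with $\partial_a$, and with $\Delta$. Given homogeneous polynomials $f_0,\dots,f_H$ of degree at most $e$ and points $z_1,\dots,z_H$, define

$$\mathfrak D=\det\begin{pmatrix}\partial_a^{\,e-\deg f_h}f_h(\Delta)\\ f_h(I(z_1))\\ \vdots\\ f_h(I(z_H))\end{pmatrix}_{h=0,\dots,H},\qquad q(x)=\det\begin{pmatrix}f_h(x)\\ f_h(z_1)\\ \vdots\\ f_h(z_H)\end{pmatrix}_{h=0,\dots,H}.$$

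The operator $\mathfrak D$ has two properties.

- On functions of the form $\phi(a+z_t^\top b)$, we have $\Delta_l=\partial_aI_l(z_t)$. The first row is then $\partial_a^e$ times the row of $z_t$, so $\mathfrak D$ annihilates these functions.
- On functions of $b$ alone, $\partial_a$ vanishes and $I_l(z)$ is multiplication by $z_l$. There $\mathfrak D=q^{\rm top}(\Delta)$, where $q^{\rm top}$ is the part of $q$ of degree $e$.

Let $e_1,\dots,e_D$ be the monomials of degree at most $k$. Put $z_t=x_t$ for $t\le n$, and fix $z_{n+1},\dots,z_D$ arbitrarily. For $j\in J$, define $\mathfrak D_j$ with $e=k_j$ as follows.

- If $k_j=k$, use the polynomials $e_1,\dots,e_D$ and the points $z_1,\dots,z_{D-1}$. Denote the resulting $q$ by $q_{\mathbf z}$.
- If $k_j>k$, use the polynomials $F_j,e_1,\dots,e_D$ and the points $z_1,\dots,z_D$, with $F_j$ arbitrary. Then $q^{\rm top}=V(\mathbf z)F_j$, where $V(\mathbf z)=\det\{e_h(z_t)\}$ is a nonzero polynomial.

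For $j\notin J$, put $\mathfrak D_j=F_j(\Delta)$ with $F_j$ arbitrary. For every $j$, define $\nu_j$ by

$$\int f\,d\nu_j=\int\varphi(a-jA)\,(\mathfrak D_jf)(a,0)\,da.$$

Integration by parts moves the derivatives onto $\varphi$, so $\nu_j$ is a signed kernel. It is carried by finitely many fixed slopes and by intercepts within a bounded distance of $jA$. For large $A$, the product $\bigotimes_j\nu_j$ is carried by chains.

For $j\in J$ and $t\le n$, the image of $\nu_j$ under $\ell\mapsto\ell(x_t)$ is zero. Every permutation has some $t\le n$ with $\sigma(t)\in J$. Hence $S_{\mathbf x}$ integrates to zero against $\bigotimes_j\nu_j$. By Lemma 2(i), $\Lambda$ vanishes for almost every $\mathbf x$ at the following arguments: $q_{\mathbf z}^{\rm top}$ where $k_j=k$, $V(\mathbf z)F_j$ where $k_j>k$, and $F_j$ elsewhere.

This expression is a polynomial in $\mathbf z$. Since $\mathbf x_i$ has a density and the remaining points were arbitrary, it vanishes identically, also for complex $\mathbf z$. We may then cancel the factors $V(\mathbf z)$.

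Let $F$ be a squarefree homogeneous polynomial of degree $k$. By the Nullstellensatz, a polynomial of degree at most $k$ that vanishes on the complex zero set of $F$ is a scalar multiple of $F$. So $F$ has $D-1$ zeros at which the vectors $(e_h(z))_h$ are linearly independent. For these points, $q_{\mathbf z}$ is a nonzero multiple of $F$. Therefore $\Lambda$ vanishes when all its arguments of degree $k$ equal $F$ and the others are arbitrary. For $p\ge2$, the squarefree $F$ are dense among homogeneous polynomials of degree $k$. Symmetry and polarization now give $\Lambda=0$, a contradiction. This proves (2) and the theorem. ∎

In the setting of Remark 1, Step 3 is not needed and $\mathcal D$ has probability one. Every use of Lemma 1 then has constant masses, and we may take $B$ to be the whole space. The resulting populations have membership independent of the covariates.

### A.4. Proof of Corollary 1

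(i) The partitions with $\kappa_j\le T-j$ are counted by $C_T$ (Stanley, 2015). For a nonconstant smooth $\beta$, the functions $1,\beta,\dots,\beta^{T-2}$ are linearly independent. The derivative of $\beta\mapsto(\mu_1,\dots,\mu_{T-1})$ along their span is therefore invertible. So the moment vectors of nonconstant curves form an open set, and distinct monomials in the moments are linearly independent functionals.

(ii) Take uniformly bounded smooth bumps with shrinking supports and $\Psi(\beta)=1$. All their moments tend to zero, while $\Psi(0)=0$. Thus $\Psi$ is not a polynomial in the moments. By Theorem 1, two observationally equivalent populations have different averages $A_1$ and $A_2$. Mix each, in equal proportions, with the same one-group population satisfying $\Psi(\beta)=-(A_1+A_2)/2$. The new averages are $\pm(A_1-A_2)/4$. ∎

### A.5. Proof of Theorem 2

Let $\mathcal P_T$ be the span of the admissible monomials in variables $v_1,\dots,v_{T-1}$. It has dimension $C_T$. Adding one part to an admissible partition shows that

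$$\mathcal P_{T-1}\cdot\operatorname{span}(1,v_1,\dots,v_{T-1})\subseteq\mathcal P_T.\tag{A.2}$$

Regard $\Phi(\theta)$ as the functional $f\mapsto\sum_g\pi_gf(\mathbf m_g)$ on $\mathcal P_T$. Its Jacobian has full column rank exactly when the values and gradients of $f\in\mathcal P_T$ at the $G$ points can be prescribed freely. The properties in question are unchanged when all $\pi_g$ are multiplied by a constant, so we need not normalize the shares.

(i) The space $\mathcal P_T$ contains $h_1(v_1)+\sum_{k\ge2}v_kh_k(v_1)$ whenever $\deg h_1\le2G-1$ and $\deg h_k\le G-1$. Hermite interpolation gives the rank condition. Two measures with at most $G$ atoms each and equal moments up to order $2G-1$ coincide. This determines the pairs $(\pi_g,m_{g1})$. Taking $h_k$ to be Lagrange polynomials determines the other coordinates.

(ii) Write $\mathbf m^-$ for the first $T-2$ coordinates of $\mathbf m$. We claim that, for generic points, the values and gradients of elements of $\mathcal P_{T-1}$ at $\mathbf m_1^-,\dots,\mathbf m_G^-$ can be prescribed freely. This is a rank condition, so it suffices to find one such configuration.

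We add points one at a time. The elements of $\mathcal P_{T-2}$ involve $T-3$ variables. Vanishing with zero gradient at the earlier points therefore imposes at most $(G-1)(T-2)<C_{T-2}$ conditions, and some nonzero $f\in\mathcal P_{T-2}$ satisfies them. Choose the new point where $f\ne0$. By (A.2), multiples of $f$ by affine functions of $v_1,\dots,v_{T-2}$ lie in $\mathcal P_{T-1}$. They give any value and gradient at the new point without changing those at the earlier points. This proves the claim. Using $f_1+v_{T-1}f_2$ with $f_1,f_2\in\mathcal P_{T-1}$, we see that the Jacobian of $\Phi$ has rank $GT$ at generic $\theta$.

The image of $\Phi$ is thus a semialgebraic set of dimension $GT$. Outside a semialgebraic subset of smaller dimension, it is locally a $C^1$ manifold of that dimension (Bochnak et al., 1998, Chapter 9). The preimage of the exceptional subset is null, because $\Phi$ is an immersion almost everywhere.

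Take a generic $\theta$ outside this null set, and suppose that $\Phi(\tilde\theta)=\Phi(\theta)$. The range of the Jacobian at $\tilde\theta$ lies in the tangent space of the image, which equals the range of the Jacobian at $\theta$. Hence every $f\in\mathcal P_T$ that vanishes with zero gradient at all $\mathbf m_g$ also vanishes at all $\tilde{\mathbf m}_g$.

Suppose that some $\tilde{\mathbf m}_j^-$ is not among the $\mathbf m_g^-$. Choose an affine function $l$ of $v_1,\dots,v_{T-2}$ that vanishes at $\tilde{\mathbf m}_j^-$ but at no $\mathbf m_g^-$. Choose $h\in\mathcal P_{T-1}$ with the same values and gradients as $1/l$ at the $\mathbf m_g^-$. Then $f=1-lh\in\mathcal P_T$ vanishes with zero gradient at all $\mathbf m_g$, yet $f(\tilde{\mathbf m}_j)=1$. This is a contradiction.

Now take $h_g\in\mathcal P_{T-1}$ equal to one at $\mathbf m_g^-$ and zero at the other points. Applying both functionals to $h_g$ shows that every $\mathbf m_g^-$ occurs among the $G$ points $\tilde{\mathbf m}_j^-$. Each therefore occurs once, with the same share. Applying them to $v_{T-1}h_g$ matches the last coordinates. So $\theta$ is recoverable.

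If $GT>C_T$, the Jacobian has rank less than $GT$ everywhere. Its rank is maximal, and hence locally constant, outside a proper algebraic set. The constant rank theorem gives the required curve.

(iii) The $W_i$ are bounded, independent and identically distributed, with mean $\Phi(\theta^0)$ by Proposition 1. Compactness and uniqueness give consistency after relabeling. The first-order condition for (4) and a Taylor expansion give

$$\sqrt N(\hat\theta-\theta^0)=(J^\top J)^{-1}J^\top N^{-1/2}\sum_i\{W_i-\Phi(\theta^0)\}+o_p(1).$$

The central limit theorem completes the proof. ∎
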